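\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Why Do Balanced Errors Help?\\
Sharp Self-Consistency Bounds by Deleting One Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-consistency puts sampled answers to a plurality vote. Gui, Chen, and Shen
found the sharp bounds on its accuracy when a log does not say which wrong
answers coincide. With at most $q$ wrong categories, accuracy is smallest when
the errors share one category and largest when they are divided evenly. Their
two proofs of the upper bound use either a preservation theorem for Schur
functions or a case analysis of ties together with a binomial likelihood-ratio
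inequality. We replace both by a short induction on the pool size: delete the
same output from the two pools being compared, and average. The argument
computes no sampling probability and uses no outside theorem. It gives the
full result, for every pool size, voting budget, and category limit, with
uniformly broken ties. The bounds with abstentions follow.
\end{abstract}

\section{Introduction}

Under self-consistency, a language model is sampled repeatedly and its answers
are put to a plurality vote \citep{wang2023}. A budget of $k$ votes can be
evaluated on a stored pool of $n$ outputs by averaging over all $k$-subsets.
\citet{gui2026} determined the least and greatest values of this average when
only the number of correct outputs and a limit on the number of wrong answers
are known. We take this result, their Theorem~2, as their main theorem. Their
correctness-only bounds are the case of a nonbinding limit, and their bounds
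with abstentions are a corollary.

The difficult step is to show that moving an output from a larger wrong
category to a smaller one cannot lower accuracy. This fails subset by subset.
For example, let $G$ be the correct answer, take $k=3$, and change the fourth
output of $(G,A,A,A,B)$ to obtain $(G,A,A,B,B)$. On outputs $1,4,5$, the
answer $G$ goes from a three-way tie to a loss. Overall accuracy nevertheless
rises from $1/10$ to $2/15$. The elementary proof of \citet{gui2026} therefore
weighs the subsets that gain against those that lose.

We compare smaller pools instead. In the example, deleting output
$1,2,3,4$, or $5$ leaves accuracies
\[
0,\ \tfrac16,\ \tfrac16,\ \tfrac16,\ 0\quad\text{before the move},
\qquad
0,\ \tfrac16,\ \tfrac16,\ \tfrac16,\ \tfrac16\quad\text{after it}.
\]
These lists average to $1/10$ and $2/15$, and now no term decreases. The reason
is general. If the two category sizes differ by one, the move only exchanges
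them. If they differ by more, one deletion cannot close the gap, so induction
applies.

This note makes two contributions:
\begin{itemize}
\item \textbf{A proof by deletion.} We prove the known-alphabet theorem by
induction on the pool size. Ties enter the induction only in its base case,
where the whole pool votes and nothing is sampled.
\item \textbf{Direct correctness-only bounds.} We read the two explicit
endpoints off a single subset, without merging or splitting categories. The
same lower bound covers unrecorded abstentions.
\end{itemize}
The statements are all due to \citet{gui2026}, and we keep their numbering.

\section{Related Work}

\paragraph{Voting accuracy and the allocation of errors.}
\citet{gui2026} give two proofs that balanced errors maximize accuracy. The
first checks that the payoff is Schur-concave and then cites
\citet[Proposition~11.E.14]{marshall2011}. The second moves one output and
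conditions on the sample outside the two affected categories. It then
tabulates six payoff cases, proves that a ratio of binomial coefficients is
monotone, and pairs the terms of a signed sum. We keep the one-output move,
which is the classical transfer of majorization theory, and need none of the
later steps. For independent votes, the preprint arXiv:2612.46804 (Theorem~3)
proves Schur-concavity in the wrong-answer probabilities, also by conditioning
on the counts outside a pair and comparing binomial probabilities.

\paragraph{Stochastic majorization.}
\citet{proschan1977} showed that kernels which are totally positive of order
two and have a semigroup property preserve Schur-concavity.
\citet{nevius1977} developed applications that include the multivariate
hypergeometric distribution. We do not assume the hypergeometric result. Our
induction proves it too (Section~\ref{sec:discussion}).

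\paragraph{Deleting one element.}
A U-statistic is the mean of its leave-one-out versions. This standard
identity underlies the reverse martingale property
\citep{hoeffding1961,berk1966}. The closest precedent we know for our use of it
is \citet{bufetov2015}. They show that randomly removing boxes from Young
diagrams preserves stochastic dominance, by reducing to one moved box and one
removed box and then comparing transition probabilities. They also remark that
the analogue for Kingman's partition structures, which corresponds to uniform
deletion, is especially simple. Our inductive step is a form of that analogue
for labeled outputs. The labels let us delete the same output on both sides,
so there are no rows to sort and no transition probabilities to compare.
Table~\ref{tab:comparison} sets the arguments side by side.

\begin{table}[ht]
\caption{Arguments that sampling respects balancing.}
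\label{tab:comparison}
\centering\small
\begin{tabular}{lll}
\toprule
Argument & Setting & Main ingredients \\
\midrule
\citet{gui2026}, first proof & Finite pool & Cited preservation theorem \\
\citet{gui2026}, second proof & Finite pool & Tie table, likelihood ratio, signed sum \\
\citet{bufetov2015} & Young graph & Box removal, dimension inequalities \\
This note & Finite pool & Deleting one output from both pools \\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup}

A \emph{pool} is a list $x=(x_1,\ldots,x_n)$ of answer categories. The correct,
or \emph{gold}, category is $0$, and wrong categories are positive integers.
Let $C_j(x)$ count the outputs in category $j$, and call the categories of
largest count the \emph{leaders}. With uniform tie breaking, a vote on a
nonempty list $x$ returns the gold answer with probability
\[
h(x)=\begin{cases}
1/t&\text{if there are $t$ leaders and gold is among them},\\
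0&\text{if gold is not a leader}.
\end{cases}
\]
For $1\leq k\leq n$, let $S$ be a uniform $k$-subset of $\{1,\ldots,n\}$ and
let $x_S$ be the sublist it selects. The \emph{accuracy} of the pool is
\[
U_k(x)=\E\,h(x_S).
\]
Reordering the outputs or renaming the wrong categories leaves this number
unchanged. We may therefore write it as $V_k(c,w)$, where $c=C_0(x)$ and $w$ is
the vector of wrong counts, and $V_k$ is symmetric in the entries of $w$.

Let $x^{-i}$ be the pool with output $i$ deleted. If $n>k$, deleting a uniform
output and then drawing $k$ of the rest treats all $k$-subsets alike, so it
produces a uniform one. Hence
\begin{equation}
U_k(x)=\frac1n\sum_{i=1}^n U_k(x^{-i})\qquad(n>k).
\label{eq:delete}
\end{equation}

\section{Identification from incomplete logs}

Suppose first that the log gives only $n$ and $c$. The number $R$ of gold
outputs in $S$ is hypergeometric with parameters $(n,c,k)$, whatever the wrong
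counts are. Put
\begin{align*}
L_{n,c,k}&=\Pp(R>k-R)+\tfrac12\Pp(R=k-R),\\
B_{n,c,k}&=\Pp(R\geq2)+\tfrac1k\Pp(R=1).
\end{align*}

\begin{theorem}[Correctness only]
\label{thm:bounds}
Every pool of $n$ outputs, $c$ of them gold, satisfies
$L_{n,c,k}\leq U_k(x)\leq B_{n,c,k}$. Equality holds on the left if the wrong
outputs all agree, and on the right if they are all different.
\end{theorem}

Both inequalities already hold for each subset before averaging
(Appendix~\ref{app:bounds}).

\subsection{A limit on the number of answers}

Now allow at most $q\geq1$ wrong categories, so that the wrong outputs may be
forced to repeat. Write $b_q(e)$ for a vector of $q$ nonnegative integers with
sum $e$, any two of which differ by at most one. It is unique up to order.

\begin{theorem}[Known alphabet]
\label{thm:main}
Let $1\leq k\leq n$, $0\leq c\leq n$, and $q\geq1$. Every
$w\in\mathbb Z_{\geq0}^q$ with sum $n-c$ satisfies
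\[
L_{n,c,k}\ \leq\ V_k(c,w)\ \leq\ B^{(q)}_{n,c,k}:=V_k\bigl(c,b_q(n-c)\bigr).
\]
The vectors $(n-c,0,\ldots,0)$ and $b_q(n-c)$ attain the two bounds.
\end{theorem}

The lower bound comes from Theorem~\ref{thm:bounds}. For the upper bound, we
reach $b_q(n-c)$ by moving outputs from larger wrong categories to smaller
ones. Such a move cannot hurt the gold answer when $n=k$, and
Eq.~\eqref{eq:delete} carries this fact from $n-1$ to $n$.
Appendix~\ref{app:main} gives the complete proof.

\subsection{Bounds with abstentions}

An \emph{abstention} is an output that can be drawn into $S$ but belongs to no
category. A subset made up of abstentions has payoff zero. If the pool has $a$
abstentions and $N=n-a$ valid outputs, then $S$ contains exactly $v$ valid
outputs with probability $\pi_v=\binom Nv\binom a{k-v}\big/\binom nk$.

\begin{corollary}[Abstentions]
\label{cor:abstain}
For fixed $(n,c,a,q,k)$, the least and greatest accuracies are
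\[
\sum_{v=1}^{\min(k,N)}\pi_v\,L_{N,c,v}
\qquad\text{and}\qquad
\sum_{v=1}^{\min(k,N)}\pi_v\,B^{(q)}_{N,c,v}.
\]
Without a category limit, $B$ takes the place of $B^{(q)}$. If $a$ may also
vary, the least and greatest accuracies are $L_{n,c,k}$ and $\Pp(R\geq1)$.
\end{corollary}

As in \citet{gui2026}, the point is that the extremal vectors do not depend on
the number of votes (Appendix~\ref{app:abstain}).

\section{Discussion and conclusion}
\label{sec:discussion}

Balanced errors maximize accuracy because balancing cannot hurt when the whole
pool votes, and because a gap of two survives one deletion. The second fact has
nothing to do with plurality. Let $f$ be any symmetric function of the sample
counts that does not decrease when a unit passes from a larger count to a
smaller one. This is Schur-concavity on integer vectors. The proof of
Lemma~\ref{lem:move} applies with $f$ in place of $h$, and its base case is
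now the assumption on $f$. Thus the mean of $f$ under sampling without
replacement is Schur-concave in the pool counts. This is the preservation
property on which the first proof of \citet{gui2026} relies.

We have treated the single-budget bounds only. The unbiasedness theorem,
dynamic programs, and budget contrasts of \citet{gui2026} are separate
results, and we do not revisit them.

\subsection*{AI use statement}

An AI model produced the proofs and text of this note. They have not been
machine-checked.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bounds}}
\label{app:bounds}

The wrong categories receive at most $k-R$ votes in total. So gold leads alone
if $R>k-R$, and leads with at most one rival if $R=k-R$. That is,
\begin{equation}
h(x_S)\geq\mathbf1\{R>k-R\}+\tfrac12\mathbf1\{R=k-R\},
\label{eq:pointwise}
\end{equation}
with equality when one wrong category receives all $k-R$ votes. In the other
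direction, gold loses if $R=0$, and if $R=1$ it leads only in a $k$-way tie. So
$h(x_S)\leq\mathbf1\{R\geq2\}+\frac1k\mathbf1\{R=1\}$, with equality when no
wrong answer repeats. Take expectations. \hfill$\square$

\subsection{Deletion and proof of Theorem~\ref{thm:main}}
\label{app:main}

The following is the smoothing inequality of \citet{gui2026}. We include the
trivial case of sizes differing by one, since that is what closes the
induction.

\begin{lemma}[Moving one output]
\label{lem:move}
Let $\alpha,\beta$ be wrong categories with $C_\alpha(x)>C_\beta(x)\geq0$, and
obtain $y$ from $x$ by moving one output from $\alpha$ to $\beta$. Then
$U_k(y)\geq U_k(x)$ for $1\leq k\leq n$.
\end{lemma}

\noindent\emph{Proof.}
Fix $k$ and induct on $n\geq k$. If $C_\alpha(x)=C_\beta(x)+1$, the move
exchanges two wrong counts, and $U_k(y)=U_k(x)$ by symmetry. So assume
$C_\alpha(x)\geq C_\beta(x)+2$.

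If $n=k$, then $U_k=h$, and we may suppose that gold is a leader in $x$. In
$y$, both $\alpha$ and $\beta$ have fewer than $C_\alpha(x)\leq C_0(x)$ votes,
and no other count has changed. Gold is still a leader and no new leader has
appeared, so $h(y)\geq h(x)$.

If $n>k$, delete the same output $i$ from both pools. If it is the moved
output, then $y^{-i}=x^{-i}$. Otherwise $y^{-i}$ comes from $x^{-i}$ by the
same move, and $\alpha$ is still larger than $\beta$ in $x^{-i}$ because the
gap was at least two, so the induction hypothesis applies. In both cases
$U_k(y^{-i})\geq U_k(x^{-i})$. Average over $i$ using Eq.~\eqref{eq:delete}.
\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Theorem~\ref{thm:bounds} gives the lower bound and its attainment. Let
$b=b_q(n-c)$. If $w\neq b$, then, since the sums agree, there are $\alpha$ and
$\beta$ with $w_\alpha>b_\alpha$ and $w_\beta<b_\beta$. Thus
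\[
w_\alpha\geq b_\alpha+1\geq b_\beta>w_\beta .
\]
Moving an output from $\alpha$ to $\beta$ reduces $\sum_j|w_j-b_j|$ by two
and, by Lemma~\ref{lem:move}, does not reduce accuracy. After finitely many
moves we reach $b$, so $V_k(c,w)\leq V_k(c,b)$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:abstain}}
\label{app:abstain}

Given that $S$ contains $v$ valid outputs, every $v$-subset of the $N$ valid
outputs is equally likely. The accuracy is therefore
$\sum_{v=1}^{\min(k,N)}\pi_vV_v(c,w)$, which is zero if $N=0$. By
Theorem~\ref{thm:main}, the vector $(N-c,0,\ldots,0)$ minimizes every term and
$b_q(N-c)$ maximizes every term. Without a category limit, use
Theorem~\ref{thm:bounds} in the same way.

Now let $a$ vary. The argument for Eq.~\eqref{eq:pointwise} needs only that the
wrong votes total at most $k-R$, so it remains valid. Equality holds when $a=0$
and the wrong outputs all agree. Also $h(x_S)\leq\mathbf1\{R\geq1\}$, with
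equality when $a=n-c$. Taking expectations gives $L_{n,c,k}$ and
$\Pp(R\geq1)$. \hfill$\square$

\end{document}
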